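\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rm}{\R_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\crefname{assumption}{Assumption}{Assumptions}

\title{\LARGE \bf
The tropical tensor rank of N-body value functions: growth rate, curse of dimensionality, and a block size threshold
}
\author{Claude}
\date{Autonomous unpublished manuscript}

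\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We determine how many additively separable functions are needed for their supremum to approximate the value function of a deterministic $N$-body control problem, uniformly on a product domain, with an error $\eps$ per particle. The particles move in $\R^d$, with quadratic kinetic energy and a smooth bounded pair potential in mean-field scaling. We give an entropy formula for the exponential growth rate in $N$ of this tropical tensor rank, valid for all but countably many $\eps$. We also identify a threshold in $\eps$, above which the rank is bounded and below which it is exponential. For attractive (conditionally negative definite) potentials, the threshold is zero. For repulsive (positive definite, nondegenerate) potentials and $1/N\le\eps\le1$, the rank lies between $(c/\eps)^{Nd/2}$ and $(C/\eps)^{Nd/2}$, so arbitrary separable functions have the same exponent as quadratics of fixed curvature. This obstruction disappears if the basis functions may couple disjoint blocks of $m$ particles, with $m$ dividing $N$. The rank remains exponential when $m\eps$ is small, but it is $O(\eps^{-2}\log(2/\eps))$, for all $N$, when $m\eps$ is large. For the planar softened Coulomb system without mean-field normalization, at its natural scales of length and energy and as $N\to\infty$, we obtain the entropy formula, a lower bound $(c/\eps)^N$, and a bounded rank for large blocks.
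\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation and Context}

This paper concerns the size of tropical (max-plus) representations of the value function of a control problem with $N$ interacting particles. The state $x=(x_1,\dots,x_N)$ lies in $(\R^d)^N$, so a grid has exponentially many nodes. Max-plus methods~\cite{FM00,Mc07,AGL08} replace the grid by a finite supremum of basis functions, and their cost is governed by the number of these functions.

Akian, Gaubert, Liu and Qi~\cite{AGLQ} proposed to adapt the basis to the product structure of the state, by seeking approximations
\begin{equation}\label{eq:format}
v_N(x)\approx\max_{1\le k\le r}\bigl(g_1^k(x_1)+\dots+g_N^k(x_N)\bigr).
\end{equation}
The integer $r$ is a \emph{tropical tensor rank}, which extends the Barvinok rank of a matrix~\cite{DSS05}. They show that such suprema are dense, and that rank one is exact for decoupled particles. They also compute trajectories of up to $100$ particles with Coulomb repulsion, and suggest for future work a larger format, built from functions of low-dimensional projections of the state. This leaves open a basic question: \emph{when does the value function of an interacting system have a small tropical rank?}

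The closest result is due to Gaubert, McEneaney and Qu~\cite{GMQ11}. In a fixed dimension $n$, they showed that approximating a $C^2$ function by quadratics with a common, sufficiently negative Hessian requires of the order of $\eps^{-n/2}$ terms. This does not settle the question for~\eqref{eq:format}. The functions $g_i^k$ are arbitrary, a single term can replace any number of quadratics, and the dimension now tends to infinity. To our knowledge, the dependence in $N$ of the rank of an interacting value function was not known.

In a probabilistic setting, Eldan~\cite{El18} and Austin~\cite{Au19} studied the related problem of approximating a Gibbs measure by a mixture of few product measures. Their sufficient conditions, on the complexity of a gradient, do not see the sign of the interaction. We shall see that this sign is decisive for the tropical rank.

Several of our tools are classical. Relaxation and duality for aggregative problems go back to Aubin and Ekeland~\cite{AE76}, and we use the randomized rounding of Bonnans et al.~\cite{BLOPW}. Our entropy formula follows the pattern of Shannon's rate-distortion theorem~\cite{CT06}, with Ahlswede's covering by permutations~\cite{Ah80}. The exchange of coordinates in the lower bound is the monotonicity argument of multi-marginal optimal transport, see~\cite{Pa12}. Splitting the particles into random groups is the idea of the random batch method~\cite{JLL20}, applied to control in~\cite{KZ21}. There, the groups are redrawn along time to simulate a trajectory. Here, a few fixed partitions serve for all initial states.

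\subsection{Contribution}

We measure the error per particle, in the uniform norm. Besides~\eqref{eq:format}, which is the case $m=1$, we allow sums of functions of disjoint blocks of $m$ particles, where $m$ divides $N$. This is an instance of the larger format suggested in~\cite{AGLQ}.

Our first result, \Cref{thm:rate}, applies to any sequence of functions which, divided by $N$, is uniformly close to a continuous function $U$ of the empirical measure. It gives the exponential growth rate of the rank, for all but countably many $\eps$, and for every $\eps$ if $U$ is concave. It also gives a threshold $\eps_m$ which separates bounded rank from exponential rank. For $m=1$, this threshold is the distance from $U$ to its convex envelope. It follows that, among smooth bounded pair potentials in mean-field scaling, the rank in~\eqref{eq:format} is bounded for all domains, horizons and accuracies exactly when the potential is conditionally negative definite.

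Our second result, \Cref{thm:repulsive}, is nonasymptotic. It concerns the same smooth setting, with a positive definite and nondegenerate potential and any horizon. For $1/N\le\eps\le1$, the rank in~\eqref{eq:format} is $\eps^{-Nd/2}e^{O(N)}$, from above and from below. Thus the format has the full curse of dimensionality. On the other hand, blocks of size of order $1/\eps$ are necessary and sufficient to make the rank independent of $N$. A supremum of $O(\eps^{-2}\log(2/\eps))$ sums of $m$-body value functions then suffices. The main difficulty is that value functions have shocks, so that the lower bound cannot rely on a Hessian.

The Coulomb system simulated in~\cite{AGLQ} is not in mean-field scaling. We treat its continuous-time version in \Cref{thm:coulomb}, at the length scale $N^{1/3}$ and the energy scale $N^{5/3}$.

\Cref{sec-pre} defines the ranks and the control problem. \Cref{sec-rate} establishes the growth rate. \Cref{sec-rep} deals with repulsive potentials, and \Cref{sec-coulomb} with the Coulomb system.

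\section{PRELIMINARIES}\label{sec-pre}

\subsection{Tropical tensor rank with blocks}

Let $X\subset\R^d$ be compact with nonempty interior, let $m$ divide $N$, and let $\Rm=\R\cup\{-\infty\}$. A function $G:X^N\to\Rm$ is \emph{$m$-separable} if
\[
G(x)=\sum_{B\in\cB}g_B(x_B),\qquad x_B:=(x_i)_{i\in B},
\]
where $\cB$ is a partition of $\{1,\dots,N\}$ into blocks of size $m$, and the $g_B:X^m\to\Rm$ are arbitrary. For $F:X^N\to\R$ and $\eta>0$, we denote by $\rk^m_\eta(F)$ the least $r$ such that
\begin{equation}\label{eq:rank}
F-\eta\le\bigvee_{k=1}^rG^k\le F\quad\text{on }X^N
\end{equation}
for some $m$-separable functions $G^k$. Here $\vee$ is the pointwise maximum, and the partition may depend on $k$. Requiring a lower approximation is harmless: a two-sided error $\eta/2$ yields~\eqref{eq:rank} after subtracting a constant.

We equip $X^m$ with the distance $\frac1m\sum_i|x_i-x'_i|$. The sets of probability measures $\cP(X)$ and $\cP(X^m)$ carry the corresponding Kantorovich distance $W_1$, and $H(\cdot\,|\,\cdot)$ is the relative entropy. The empirical measure of $x\in X^N$ is $\mu_x=\frac1N\sum_i\delta_{x_i}$. By Birkhoff's theorem, $W_1(\mu_x,\mu_{x'})$ is the least distance from $x$ to a permutation of $x'$.

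There is a positive sequence $\zeta_n\to0$ such that, for all independent random elements $\nu_1,\dots,\nu_n$ of $\cP(X)$,
\begin{equation}\label{eq:lln}
\E\,W_1\Bigl(\frac1n\sum_j\nu_j,\ \frac1n\sum_j\E\nu_j\Bigr)\le\zeta_n .
\end{equation}
To see this, cut $X$ into small cells and bound the variance of the mass of each cell.

\subsection{The $N$-body problem and its mean-field limit}

We fix a horizon $T>0$, a potential $V$, a terminal cost $\Phi$ and a pair potential $w$, all defined on $\R^d$.

\begin{assumption}\label{ass:data}
The functions $V,\Phi,w$ are $C^2$, with bounded Hessians. Moreover, $V,\Phi\ge0$, the function $w$ is even, and $w$ and $\nabla w$ are bounded.
\end{assumption}

The action of a path $\gamma\in H^1(0,T;\R^d)$ is
\[
A(\gamma):=\int_0^T\Bigl(\tfrac12|\dot\gamma(t)|^2+V(\gamma(t))\Bigr)dt+\Phi(\gamma(T)).
\]
For bounded families $P=(P_t)$, $Q=(Q_t)$ of signed measures on $\R^d$, we set
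\[
\cE(P,Q):=\int_0^T\!\!\iint w(y-y')\,dP_t(y)\,dQ_t(y')\,dt,
\]
and $\cE(P):=\cE(P,P)$. A probability measure $P$ on paths defines such a family, through its time marginals. Its cost is
\[
J(P):=\int A\,dP+\tfrac12\cE(P).
\]
For $N$ paths with empirical measure $P^\gamma=\frac1N\sum_i\delta_{\gamma_i}$, the quantity $NJ(P^\gamma)$ is the Bolza functional
\[
\sum_iA(\gamma_i)+\frac1N\sum_{i<j}\int_0^Tw(\gamma_i-\gamma_j)\,dt+\frac{Tw(0)}2 .
\]
The $N$-body and mean-field value functions are
\begin{align*}
\cV_N(x)&:=\min\{NJ(P^\gamma)\mid\gamma_i(0)=x_i,\ 1\le i\le N\},\\
\cV(\mu)&:=\min\{J(P)\mid P_0=\mu\}.
\end{align*}
Both minima are attained, by the direct method. As in~\cite{AGLQ}, the function to be approximated is the reward $v_N:=-\cV_N$.

We call $w$ \emph{attractive} if $\iint w(y-y')\,d\chi\,d\chi\le0$ for every finite signed measure $\chi$ of total mass zero. We call it \emph{repulsive} if this integral is nonnegative for every finite signed measure $\chi$, and if the vectors $\nabla w(y)$, $y\in\R^d$, span $\R^d$. Gaussians are repulsive. So is the softened Coulomb potential $(|y|^2+a^2)^{-1/2}$, which is a mixture of Gaussians.

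Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $X,T,V,\Phi,w$, and which may change from line to line. The following facts are standard; we recall their proof.

\begin{proposition}\label{prop:mf}
Suppose that \Cref{ass:data} holds.
\begin{enumerate}
\item[(i)] Let $P$ be optimal for $\cV(\mu)$, and let $\psi_t=w*P_t$. Then $P$-almost every path minimizes $A_\psi(\gamma):=A(\gamma)+\int_0^T\psi_t(\gamma(t))\,dt$ among the paths with the same initial point.
\item[(ii)] The function $\cV$ is Lipschitz on $\cP(X)$. On $X^N$, we have $|\cV_N(x)-\cV_N(x')|\le C\sum_i|x_i-x_i'|$. The function $v_N+\frac C2|x|^2$ is convex on $\R^{Nd}$.
\item[(iii)] $0\le\cV_N(x)-N\cV(\mu_x)\le T\|w\|_\infty$.
\item[(iv)] The function $\cV$ is concave if $w$ is attractive, and convex if $w$ is repulsive.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix a path $h$ with $h(0)=0$. Replace $\gamma$ by $\gamma+h$ whenever this strictly decreases $A_\psi$, and let $Q$ be the resulting image of $P$. The derivative of $J$ at $P$ in the direction $Q-P$ is $\int A_\psi\,d(Q-P)$, and it is nonnegative. So the replacement occurs with probability zero. We conclude by letting $h$ range over a countable dense set.

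(ii) Comparison with a constant path shows that each optimal path starting in $X$ satisfies $A(\gamma)\le C$, in both problems. These paths thus stay in a fixed ball. Translating each of them by the displacement of its initial point gives the Lipschitz bounds. If arbitrary paths $\gamma_i$ are translated by vectors $h_i$, then $NJ(P^\gamma)$ is a function of $(h_i)$ with Hessian at most $C\,\mathrm{Id}$, since $\sum_{i,j}|h_i-h_j|^2\le2N\sum_i|h_i|^2$. Taking the infimum gives the last claim.

(iii) The first inequality is clear. Let $P$ be optimal for $\mu_x$, and let $P^{(y)}$ be its conditional law given $\gamma(0)=y$. Draw independent paths $\gamma_i$ with laws $P^{(x_i)}$. Then
\[
\E\,NJ(P^\gamma)=NJ(P)+\frac1{2N}\sum_i\bigl(Tw(0)-\cE(P^{(x_i)})\bigr).
\]

(iv) We use the identity
\begin{equation}\label{eq:mid}
J(P^+)+J(P^-)-2J\bigl(\tfrac{P^++P^-}2\bigr)=\tfrac14\cE(P^+-P^-).
\end{equation}
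Let $\mu=(\nu^++\nu^-)/2$. If $w$ is repulsive, take $P^\pm$ optimal for $\nu^\pm$. If $w$ is attractive, take $P$ optimal for $\mu$, and $P^\pm=\int P^{(y)}d\nu^\pm(y)$.
\end{proof}

\section{THE GROWTH RATE OF THE TROPICAL TENSOR RANK}\label{sec-rate}

\subsection{An entropy formula and a threshold}

In this section $m$ is fixed, and $N$ tends to infinity along the multiples of $m$. We consider general functions $F_N:X^N\to\R$.

\begin{assumption}\label{ass:U}
There is a continuous function $U:\cP(X)\to\R$ such that
\[
\eta_N:=\sup_{x\in X^N}\bigl|F_N(x)/N-U(\mu_x)\bigr|\longrightarrow0 .
\]
\end{assumption}

By \Cref{prop:mf}, this holds for $F_N=v_N$ and $U=-\cV$. We fix a concave nondecreasing modulus of continuity $\omega$ of $U$.

A \emph{mixture} is a finite family $\pi=(\alpha_z,\rho_z)_z$, with positive weights $\alpha_z$ of sum one and components $\rho_z\in\cP(X^m)$. Its \emph{mean} $\bar\pi\in\cP(X)$ and its \emph{information} are
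\[
\bar\pi:=\sum_z\alpha_z\!\int\mu_x\,d\rho_z(x),\quad
I(\pi):=\frac1m\sum_z\alpha_zH(\rho_z\,|\,\bar\pi^{\otimes m}).
\]
Convex combinations of mixtures with the same weights are taken componentwise. We define the convex envelope
\[
\check U(\pi):=\inf\Bigl\{\sum_j\lambda_jU(\bar\pi^j)\Bigm|\pi=\sum_j\lambda_j\pi^j\Bigr\},
\]
where the infimum is over all such finite convex combinations. The \emph{rate function} and the \emph{threshold} are
\begin{align}
R_m(\eps)&:=\sup_{\mu\in\cP(X)}\ \inf_{\substack{\bar\pi=\mu\\ \check U(\pi)\ge U(\mu)-\eps}}I(\pi),\label{eq:R}\\
\eps_m&:=\max_{\mu\in\cP(X)}\bigl(U(\mu)-\check U(\mu^{\otimes m})\bigr).\label{eq:thr}
\end{align}
In~\eqref{eq:thr}, $\mu^{\otimes m}$ is seen as a mixture with one component. Note that $N$ does not appear in these formulas.

\begin{theorem}\label{thm:rate}
Suppose that \Cref{ass:U} holds. Let $\eps>0$ and $r_N:=\rk^m_{N\eps}(F_N)$.
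\begin{enumerate}
\item[(i)] The function $R_m$ is finite and nonincreasing on $(0,\infty)$. All limit points of $\frac1N\log r_N$ lie between its one-sided limits $R_m(\eps+)$ and $R_m(\eps-)$. In particular,
\[
\lim_{N\to\infty}\frac1N\log r_N=R_m(\eps)
\]
for all but countably many $\eps$. If $U$ is concave, this holds for every $\eps>0$.
\item[(ii)] If $\eps>\eps_m$, then $r_N$ is bounded as $N\to\infty$. If $\eps<\eps_m$, then $\liminf\frac1N\log r_N>0$.
\item[(iii)] We have $\eps_m\le\omega(\zeta_m)$, so that $\eps_m\to0$ as $m\to\infty$. Moreover, $\eps_1$ is the uniform distance from $U$ to its convex envelope.
\end{enumerate}
\end{theorem}

The proof uses two properties of $\check U$.

\begin{lemma}\label{lem:env}
If $\pi$ and $\pi'$ have the same weights, then
\begin{equation}\label{eq:cont}
|\check U(\pi)-\check U(\pi')|\le\omega\Bigl(\sum_z\alpha_zW_1(\rho_z,\rho_z')\Bigr).
\end{equation}
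Moreover, for every $\pi$ and every $\delta>0$, there are Lipschitz functions $g_z$ on $X^m$ such that
\begin{align}
\sum_z\alpha_z\int g_z\,d\rho'_z&\le U(\bar\pi'),\label{eq:minor}\\
\sum_z\alpha_z\int g_z\,d\rho_z&\ge\check U(\pi)-\delta,\label{eq:tight}
\end{align}
where~\eqref{eq:minor} holds for all $\pi'$ with the same weights as $\pi$.
\end{lemma}

\begin{proof}
Let $K_z$ be a Markov kernel which transports $\rho_z$ optimally to $\rho_z'$. Applying the kernels $K_z$ to a decomposition of $\pi$ gives a decomposition of $\pi'$. The means $\bar\pi^j$ move, on average over $j$, by at most $\sum_z\alpha_zW_1(\rho_z,\rho'_z)$. Jensen's inequality and symmetry yield~\eqref{eq:cont}.

So, for fixed weights, $\check U$ is convex and continuous on a compact convex set, and $\check U(\pi')\le U(\bar\pi')$. By the Hahn--Banach theorem, $\check U$ is the supremum of its continuous affine minorants. These have the form of the left-hand side of~\eqref{eq:minor}, with continuous $g_z$. It remains to approximate each $g_z$ from below by a Lipschitz function.
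\end{proof}

\subsection{Proof of \Cref{thm:rate}}

\emph{Step 1: properties of $R_m$.}
Monotonicity is clear. Choose $\theta>0$ with $\omega(\theta)\le\eps$, and cut $X^m$ into $M$ cells of diameter at most $\theta$. Conditioning $\mu^{\otimes m}$ on the cells gives a mixture $\pi$ with mean $\mu$ and $I(\pi)\le\log M$. In any decomposition of $\pi$, the components remain in their cells, so that $W_1(\bar\pi^j,\mu)\le\theta$. Hence $R_m(\eps)\le\log M$.

Concatenate two mixtures of mean $\mu$, after multiplying their weights by $t$ and $1-t$. The information is affine under this operation. If $U$ is concave, the value of $\check U$ is at least the corresponding average. Thus $R_m$ is then convex, hence continuous on $(0,\infty)$.

\emph{Step 2: lower bound.}
Put $n=N/m$ and $\tilde F(x)=NU(\mu_x)$, and suppose that $r=r_N$ is finite. Subtracting $N\eta_N$ from the basis functions, we obtain~\eqref{eq:rank} for $\tilde F$, with the error $N(\eps+2\eta_N)$.

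We may assume that the basis functions are continuous. Indeed, discard those which are identically $-\infty$. In each of the others, replace successively each $g_B$ by
\[
x_B\mapsto\inf_{(x_i)_{i\notin B}}\Bigl(\tilde F(x)-\sum_{B'\ne B}g_{B'}(x_{B'})\Bigr).
\]
This does not decrease $g_B$, and it preserves $G\le\tilde F$. The new function is an infimum of equicontinuous functions, and it is finite at some point, so it is finite and continuous.

Fix $\mu\in\cP(X)$. By~\eqref{eq:lln}, we have $W_1(\mu_x,\mu)\le2\zeta_n$ with $\mu^{\otimes N}$-probability at least $1/2$. So there is a basis function $G=\sum_Bg_B$ for which the set
\[
\bigl\{x\mid W_1(\mu_x,\mu)\le2\zeta_n,\ G(x)\ge\tilde F(x)-N(\eps+2\eta_N)\bigr\}
\]
has probability at least $1/(2r)$. Let $Q$ be $\mu^{\otimes N}$ conditioned on this set. Let $\rho_B$ be its marginal on the block $B$, and let $\pi=(1/n,\rho_B)_B$. Then $\bar\pi=\E_Q\mu_x$, so that $W_1(\bar\pi,\mu)\le2\zeta_n$. Relative entropy with respect to a product measure is superadditive, whence
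\begin{equation}\label{eq:info}
I(\pi)+H(\bar\pi\,|\,\mu)=\frac1N\sum_BH(\rho_B\,|\,\mu^{\otimes m})\le\frac{\log2r}N .
\end{equation}

Let $\pi'=(1/n,\rho'_B)_B$ be any mixture. Integrating $G\le\tilde F$ against $\bigotimes_B\rho_B'$, and using~\eqref{eq:lln}, we get
\[
\frac1N\sum_B\int g_B\,d\rho_B'\le U(\bar\pi')+\omega(\zeta_n).
\]
The left-hand side is affine in $\pi'$, so $U(\bar\pi')$ can be replaced by $\check U(\pi')$. Taking $\pi'=\pi$ gives
\[
\check U(\pi)+\omega(\zeta_n)\ge\tfrac1N\E_QG\ge U(\mu)-\omega(2\zeta_n)-\eps-2\eta_N .
\]

It remains to correct the mean. Take a kernel which transports $\bar\pi$ optimally to $\mu$, and apply it independently to each coordinate of each component. The new mixture has mean $\mu$. Its information is at most $I(\pi)$, by the data processing inequality. By~\eqref{eq:cont}, the value of $\check U$ changes by at most $\omega(2\zeta_n)$. Since $\mu$ is arbitrary, \eqref{eq:info} yields
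\[
\frac{\log2r_N}N\ge R_m\bigl(\eps+2\eta_N+3\omega(2\zeta_n)\bigr).
\]
This proves the lower bound in (i).

\emph{Step 3: upper bound.}
Fix $\eps',\delta>0$ with $\eps'+3\delta<\eps$, and fix $\mu\in\cP(X)$. Choose $\pi$ with
\[
\bar\pi=\mu,\quad\check U(\pi)\ge U(\mu)-\eps',\quad I(\pi)\le R_m(\eps')+\delta .
\]
Let $g_z$ be given by \Cref{lem:env}, with a common Lipschitz constant $L$. Choose $\theta>0$ with $2L\theta+\omega(\theta)\le\delta$.

Fix a partition into blocks of size $m$. Give each block $B$ a label $z(B)$, so that the frequency of each label $z$ tends to $\alpha_z$. Set
\[
G(x):=m\sum_Bg_{z(B)}(x_B).
\]
Apply~\eqref{eq:minor}, taking for $\rho_z'$ the empirical measure of the blocks $x_B$ with label $z$. This gives $G(x)/N\le U(\mu_x)+o(1)$, uniformly in $x$. The same bound holds for $G\circ\sigma$, for every permutation $\sigma$ of the particles. Define
\[
\Omega:=\{x\mid G(x)/N\ge U(\mu)-\eps'-2\delta,\ W_1(\mu_x,\mu)\le\theta\}.
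\]
Let $Q=\bigotimes_B\rho_{z(B)}$. By~\eqref{eq:tight} and the law of large numbers, $Q(\Omega)\to1$, and $\frac1N\log(dQ/d\mu^{\otimes N})\to I(\pi)$ in $Q$-probability. Therefore, for large $N$,
\[
\mu^{\otimes N}(\Omega)\ge p:=e^{-N(I(\pi)+\delta)} .
\]
The measure $\mu^{\otimes N}$ is invariant under permutations. So some orbit $O$ of the symmetric group has a fraction at least $p$ of its points in $\Omega$.

Draw independent uniform permutations $\sigma_1,\dots,\sigma_r$. The probability that some point of $O$ is sent into $\Omega$ by none of them is at most
\begin{equation}\label{eq:union}
|O|\,(1-p)^r .
\end{equation}
As $|O|\le N!$, this is less than one for $r=\lceil p^{-1}N\log N\rceil$. Fix a successful draw. If $W_1(\mu_x,\mu)\le\theta$, then $x$ is within distance $2\theta$ of a point of $O$. Since $G/N$ is $L$-Lipschitz,
\[
\tfrac1N\bigvee_kG(\sigma_kx)\ge U(\mu)-\eps'-2\delta-2L\theta\ge U(\mu_x)-\eps'-3\delta .
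\]

By compactness, finitely many of the balls $\{W_1(\cdot,\mu)<\theta\}$ cover $\cP(X)$, and this cover does not depend on $N$. Collect the corresponding functions, and subtract a constant $o(N)$ from them. For large $N$, they satisfy~\eqref{eq:rank} with $F=F_N$ and $\eta=N\eps$. So $\limsup\frac1N\log r_N\le R_m(\eps')+2\delta$, which completes the proof of (i).

\emph{Step 4: the threshold.}
If $\eps>\eps_m$, we can take $\eps'\ge\eps_m$ and $\pi=\mu^{\otimes m}$ in Step~3. Choose a measure $\mu'$ supported by a finite number $M$ of points, with $W_1(\mu',\mu)\le\theta/2$. Under $(\mu')^{\otimes N}$, the expectation of $G/N$ is at least $U(\mu)-\eps'-5\delta/4$. By Hoeffding's inequality, the complement of $\Omega$ has probability at most $e^{-bN}$ for large $N$, where $b>0$ does not depend on $N$. So we can choose an orbit with $|O|\le M^N$ and $p=1-e^{-bN}$. Then~\eqref{eq:union} is less than one as soon as $r>b^{-1}\log M$. The rest of Step~3 shows that $r_N$ is bounded.

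Suppose now that $\eps<\eps_m$. Let $\mu$ attain the maximum in~\eqref{eq:thr}, and let $\pi$ be admissible in~\eqref{eq:R}. The mixture $\pi^0=(\alpha_z,\mu^{\otimes m})_z$ satisfies $\check U(\pi^0)\le\check U(\mu^{\otimes m})$, as one may decompose all its components in the same way. By~\eqref{eq:cont} and Pinsker's inequality,
\[
\eps_m-\eps\le\check U(\pi)-\check U(\pi^0)\le\omega\bigl(\diam(X)\sqrt{mI(\pi)/2}\bigr).
\]
So $R_m$ is positive on $(0,\eps_m)$, and (ii) follows from (i).

Finally, if $\mu^{\otimes m}=\sum_j\lambda_j\pi^j$, the convexity of $W_1$ gives
\[
\sum_j\lambda_jW_1(\bar\pi^j,\mu)\le\int W_1(\mu_x,\mu)\,d\mu^{\otimes m}(x)\le\zeta_m .
\]
Hence $\eps_m\le\omega(\zeta_m)$. For $m=1$ and one component, $\check U$ is the usual convex envelope of $U$. This proves (iii).\hfill$\blacksquare$

\subsection{Which pair potentials give a low rank?}

\begin{corollary}\label{cor:attr}
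Suppose that \Cref{ass:data} holds. If $w$ is attractive, then $\rk^1_{N\eps}(v_N)$ is bounded in $N$, for all $X$, $T$ and $\eps>0$. Otherwise, there is a cube $X$ such that, for every small enough $T$, this rank grows exponentially for all small enough $\eps$.
\end{corollary}

\begin{proof}
By \Cref{thm:rate}, the question is whether $\cV=-U$ is concave. The first claim thus follows from \Cref{prop:mf}(iv).

If $w$ is not attractive, truncation and scaling give $\nu^\pm\in\cP(X)$, for some cube $X$, such that $\chi=\nu^+-\nu^-$ satisfies $\iint w(y-y')\,d\chi\,d\chi>0$. Let $\cV^{\rm free}$ be the value function for $w=0$, which is affine. For $T\le1$, the optimal paths of both problems have a uniformly bounded action, so they move by $O(\sqrt T)$. Hence
\[
\cV(\mu)=\cV^{\rm free}(\mu)+\frac T2\iint w(y-y')\,d\mu\,d\mu+O(T^{3/2}).
\]
For small $T$, concavity fails at the midpoint of $\nu^+$ and $\nu^-$.
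\end{proof}

\section{REPULSIVE INTERACTIONS AND THE BLOCK SIZE THRESHOLD}\label{sec-rep}

\subsection{Nonasymptotic bounds on the rank}

\begin{theorem}\label{thm:repulsive}
Suppose that \Cref{ass:data} holds and that $w$ is repulsive. There are constants $c,C>0$ such that, for all $N$, all divisors $m$ of $N$, and all $\eps\in[1/N,1]$, the following statements hold.
\begin{enumerate}
\item[(i)] We have
\[
(c/\eps)^{Nd/2}\le\rk^1_{N\eps}(v_N)\le(C/\eps)^{Nd/2}.
\]
The upper bound is achieved by concave quadratics with a common curvature.
\item[(ii)] More generally,
\[
\rk^m_{N\eps}(v_N)\ge\Bigl(\frac c{m\eps}\Bigr)^{Nd/(2m)} .
\]
\item[(iii)] If $m\eps\ge C$, there are $r\le C\eps^{-2}\log(2/\eps)$ partitions $\cB_1,\dots,\cB_r$ into blocks of size $m$ such that, on $X^N$,
\[
v_N(x)-N\eps\le\bigvee_{k=1}^r\sum_{B\in\cB_k}v_m(x_B)\le v_N(x).
\]
\end{enumerate}
In particular, $c/m\le\eps_m\le C/m$.
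\end{theorem}

For a total error equal to one, (i) gives a rank $N^{Nd/2}e^{O(N)}$. In (iii), a single function $v_m$ of $md$ variables, and a number of partitions independent of $N$, represent $v_N$ on the whole domain. The last assertion of the theorem follows from (ii), (iii) and \Cref{thm:rate}(ii).

\subsection{Perturbation of the mean field}

The lower bounds rest on a family of separable minorants of $\cV_N$, obtained by perturbing the optimal mean field during a short initial time.

\begin{lemma}\label{lem:pert}
Make the assumptions of \Cref{thm:repulsive}. There are a ball $D\subset X$, with uniform probability measure $\mu$, a Borel set $D_0\subset D$ of full measure, a bounded Borel map $\Theta:D_0\to\R^d$, and Borel functions $q_s:D_0\to[0,\infty)$, $0<s\le1$, such that
\begin{align}
|\Theta(y)-\Theta(y')|&\ge|y-y'|/5,\label{eq:colip}\\
\int q_s\,d\mu&\le Cs^2,\label{eq:q}
\end{align}
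and with the following property. For every $N$, there is a continuous $1$-separable function $\Lambda\le\cV_N$ such that
\begin{equation}\label{eq:gap}
\int(\cV_N-\Lambda)\,d\mu^{\otimes N}\le C,
\end{equation}
and such that, for $x\in D_0^N$, $1\le\ell\le d$, $0<s\le1$ and both signs,
\begin{equation}\label{eq:key}
\begin{aligned}
\cV_N(x)-\Lambda(x)\ge{}&\pm s\sum_i\Bigl(\Theta_\ell(x_i)-\int\Theta_\ell\,d\mu\Bigr)\\
&-\sum_iq_s(x_i)-CNs^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.}
Let $y_0$ be an interior point of $X$. The gradients of $w$ span $\R^d$. So there are finitely supported signed measures $\chi_1,\dots,\chi_d$ such that the map $\varphi=(w*\chi_\ell)_\ell$ has differential $\mathrm{Id}$ at $y_0$. Choose a ball $D\subset X$ centered at $y_0$, so small that the differential of $\varphi$ is within $1/10$ of $\mathrm{Id}$, in operator norm, on the concentric ball $2D$.

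Let $P$ be optimal for $\cV(\mu)$, and let $\psi_t=w*P_t$. For a time $\tau\le\min(1,T)$ chosen below, an index $\ell$, and $|s|\le1$, set
\begin{align*}
Y(\gamma)&:=\frac1\tau\int_0^\tau\varphi(\gamma(t))\,dt,\\
u_s(y)&:=\min_{\gamma(0)=y}\bigl(A_\psi(\gamma)+sY_\ell(\gamma)\bigr).
\end{align*}
The function $u_0$ depends neither on $\ell$ nor on $\tau$. Translating paths shows that the $u_s$ are uniformly semiconcave. They are also uniformly bounded on bounded sets. Hence the gradients $\nabla u_s$ are bounded in $L^\infty(D)$ and in $BV(D)$, uniformly in $s$; see~\cite{CS04} for these properties of semiconcave functions.

Every minimizer satisfies $\dot\gamma(T)=-\nabla\Phi(\gamma(T))$ and
\begin{equation}\label{eq:EL}
\ddot\gamma=\nabla\bigl(V+\psi_t+s\tau^{-1}\mathbf 1_{[0,\tau]}(t)\varphi_\ell\bigr)(\gamma).
\end{equation}
It follows that the derivative of its cost with respect to a translation is $-\dot\gamma(0)$. So, if $u_s$ is differentiable at $y$, then $\dot\gamma(0)=-\nabla u_s(y)$, and the minimizer $\gamma^{y,s}$ is unique. The solution of~\eqref{eq:EL} is Lipschitz in the initial data and in $s$. Thus
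\begin{equation}\label{eq:Psi}
\Theta^s(y):=Y(\gamma^{y,s})=\Psi(y,\nabla u_s(y),s)
\end{equation}
for a Lipschitz map $\Psi$. Let $D_0$ be the set of points of $D$ at which $u_0$ is differentiable, and let $\Theta:=\Theta^0$.

\emph{Proof of~\eqref{eq:colip}.}
In this paragraph the constants do not depend on $\tau$. The initial velocities of the paths $\gamma^{y,0}$, $y\in D_0$, are bounded. So, for small $\tau$, these paths stay in $2D$ until time $\tau$. Take two of them, $\gamma$ and $\gamma'$, issued from $y$ and $y'$, and set
\[
h=y-y',\quad p=\dot\gamma(0)-\dot\gamma'(0),\quad\Delta=|h|+\tau|p| .
\]
By Gronwall's lemma, $|\gamma(t)-\gamma'(t)-h-tp|\le C\tau^2\Delta$ for $t\le\tau$. The choice of $D$ then gives
\[
|\Theta(y)-\Theta(y')-h-\tau p/2|\le\bigl(\tfrac1{10}+C\tau^2\bigr)\Delta .
\]
The semiconcavity of $u_0$ implies $h\cdot p\ge-C|h|^2$. Hence, for small $\tau$,
\[
|h+\tau p/2|^2\ge(1-C\tau)|h|^2+\tau^2|p|^2/4\ge\Delta^2/8 .
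\]
Since $8^{-1/2}-1/10>1/5$, we can fix $\tau$ so that~\eqref{eq:colip} holds.

\emph{Proof of~\eqref{eq:q}.}
For fixed $y$, the function $s\mapsto u_s(y)$ is concave and Lipschitz. It has the supergradient $\Theta^s_\ell(y)$ at $s$ whenever $u_s$ is differentiable at $y$. By Fubini's theorem, for almost every $y$,
\begin{equation}\label{eq:ftc}
u_s(y)-u_0(y)=\int_0^s\Theta^{s'}_\ell(y)\,ds' .
\end{equation}
By~\eqref{eq:Psi}, each $\Theta^{s'}$ is a Lipschitz function of a map which is bounded in $BV(D)$. So the $\Theta^{s'}$ are bounded in $BV(D)$. Test~\eqref{eq:ftc} against the divergence of a smooth vector field, bounded by one and compactly supported in the interior of $D$. This gives
\[
\int_D|\nabla u_s-\nabla u_0|\,dy\le C|s| .
\]
Using~\eqref{eq:Psi} again, we obtain $\int_D|\Theta^s-\Theta|\,dy\le C|s|$. By~\eqref{eq:ftc}, the function
\[
q_{\ell,s}:=u_0+s\Theta_\ell-u_s,
\]
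which is nonnegative on $D_0$, has an integral at most $Cs^2$. We take $q_s:=\sum_\ell(q_{\ell,s}+q_{\ell,-s})$.

\emph{Proof of~\eqref{eq:gap} and~\eqref{eq:key}.}
Let $Q_t=P_t+s\tau^{-1}\mathbf 1_{[0,\tau]}(t)\chi_\ell$. For any $N$ paths, completing the square gives
\begin{equation}\label{eq:square}
\begin{aligned}
NJ(P^\gamma)={}&\sum_i\bigl(A_\psi(\gamma_i)+sY_\ell(\gamma_i)\bigr)\\
&-\tfrac N2\cE(Q)+\tfrac N2\cE(P^\gamma-Q).
\end{aligned}
\end{equation}
The last term is nonnegative. Therefore
\begin{equation}\label{eq:dual}
\cV_N(x)\ge\sum_iu_s(x_i)-\tfrac N2\cE(Q).
\end{equation}
Let $\Lambda(x):=\sum_iu_0(x_i)-\frac N2\cE(P)$, which is the right-hand side for $s=0$. By \Cref{prop:mf}(i), $P$ is the image of $\mu$ by $y\mapsto\gamma^{y,0}$. Hence
\[
\tfrac12\cE(Q)=\tfrac12\cE(P)+s\int\Theta_\ell\,d\mu+O(s^2).
\]
Substituting this and $u_s=u_0+s\Theta_\ell-q_{\ell,s}$ in~\eqref{eq:dual} gives~\eqref{eq:key}.

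Finally, take $s=0$ and $\gamma_i=\gamma^{x_i,0}$ in~\eqref{eq:square}. We get $\cV_N(x)-\Lambda(x)\le\frac N2\cE(P^\gamma-P)$. Under $\mu^{\otimes N}$, these paths are independent with law $P$. So the right-hand side has expectation $\frac12(Tw(0)-\cE(P))$, which proves~\eqref{eq:gap}.
\end{proof}

\subsection{Proof of the lower bounds}

We prove \Cref{thm:repulsive}(ii), which contains the lower bound in (i). Put $s=\sqrt\eps$ and $n=N/m$. By~\eqref{eq:q}, \eqref{eq:gap}, Markov's inequality, and $N\eps\ge1$, the set
\[
\Omega:=\Bigl\{x\in D_0^N\Bigm|\cV_N(x)-\Lambda(x)+\sum_iq_s(x_i)\le CN\eps\Bigr\}
\]
has $\mu^{\otimes N}$-measure at least $1/2$ if $C$ is large enough.

Consider an approximation~\eqref{eq:rank} of $v_N$, with $\eta=N\eps$. Let $-G$ be one of its $r$ basis functions, with partition $\cB$. Then $G\ge\cV_N$, and the $r$ sets
\[
\Omega_G:=\{x\in\Omega\mid G(x)\le\cV_N(x)+N\eps\}
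\]
cover $\Omega$. We show that each of them is small.

For $B\in\cB$, put $S_B(x)=\sum_{i\in B}\Theta(x_i)\in\R^d$. Let $x,x'\in\Omega_G$, and fix $\ell$. In each block, let $x^+$ agree with whichever of $x,x'$ has the larger $\ell$-th coordinate of $S_B$, and let $x^-$ agree with the other. The functions $G$, $\Lambda$ and $\sum_iq_s(x_i)$ are sums over the blocks. So each of them has the same sum at $x^+,x^-$ as at $x,x'$. Apply~\eqref{eq:key} with the sign $+$ at $x^+$ and with the sign $-$ at $x^-$, and add. Using $\cV_N\le G$, we get
\begin{align*}
&s\sum_B|S_{B,\ell}(x)-S_{B,\ell}(x')|\\
&\qquad\le(G-\Lambda)(x)+(G-\Lambda)(x')\\
&\qquad\quad+\sum_i\bigl(q_s(x_i)+q_s(x'_i)\bigr)+2CNs^2 .
\end{align*}
The right-hand side is at most $CN\eps$, since $x,x'\in\Omega_G$. Summing over $\ell$, we see that the map $(S_B)_{B\in\cB}$ sends $\Omega_G$ into an $\ell^1$-ball of $\R^{nd}$ of radius $CN\sqrt\eps$.

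Under $\mu^{\otimes N}$, the vectors $S_B$ are independent. We claim that they have a density bounded by $Cm^{-d/2}$. By~\eqref{eq:colip}, the law of $\Theta$ has a bounded density, which settles the case $m=1$. This law also has a bounded support. So its characteristic function $f$ is square integrable, satisfies $|f(\xi)|\le e^{-c|\xi|^2}$ for $|\xi|\le1$, and satisfies $\sup_{|\xi|\ge1}|f(\xi)|<1$. Thus $\int|f|^m\le Cm^{-d/2}$ for $m\ge2$, and the claim follows by Fourier inversion.

Consequently, $\Omega_G$ is contained in a Borel set of measure at most
\[
(Cm^{-d/2})^n\,\frac{(2CN\sqrt\eps)^{nd}}{(nd)!}\le(C'm\eps)^{nd/2}.
\]
Hence $r\ge\frac12(C'm\eps)^{-nd/2}$. As $nd\ge1$, the factor $\frac12$ can be absorbed in the constant.\hfill$\blacksquare$

\subsection{Proof of the upper bounds}

For (i), we use Dudley's argument for convex bodies~\cite{Du74}. By \Cref{prop:mf}(ii), the function $f=v_N+\frac C2|x|^2$ is convex. The Lipschitz bound of that proposition, applied to a neighborhood of $X$, shows that $x+p$ lies in a cube $[-C',C']^{Nd}$ whenever $x\in X^N$ and $p\in\partial f(x)$. Cut this cube into at most $(C''/\eps)^{Nd/2}$ cells of side at most $2\sqrt{\eps/d}$. In each cell which contains such a point, select one, say $x'+p'$. If $x+p$ lies in the same cell, then
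\begin{align*}
0&\le f(x)-f(x')-p'\cdot(x-x')\\
&\le(p-p')\cdot(x-x')\le\tfrac14|x+p-x'-p'|^2\le N\eps .
\end{align*}
So the functions $f(x')+p'\cdot(x-x')-\frac C2|x|^2$, which are $1$-separable, satisfy~\eqref{eq:rank}.

For (iii), let $\cB$ be a partition into blocks of size $m$, and put $G_\cB(x)=\sum_{B\in\cB}\cV_m(x_B)$. Given $N$ paths, let $P^B$ be the empirical measure of those indexed by $B$. Then
\begin{equation}\label{eq:batch}
\sum_BmJ(P^B)=NJ(P^\gamma)+\frac m2\sum_B\cE(P^B-P^\gamma).
\end{equation}
Choosing optimal paths in each block, we find $G_\cB\ge\cV_N$.

Now fix $x$, choose the paths optimal for $\cV_N(x)$, and draw $\cB$ from a uniform permutation. Sampling without replacement has a smaller variance than sampling with replacement, so $\E\,\cE(P^B-P^\gamma)\le Tw(0)/m$. By~\eqref{eq:batch},
\[
\E\,G_\cB(x)\le\cV_N(x)+\frac{NTw(0)}{2m}\le\cV_N(x)+\frac{N\eps}3
\]
as soon as $m\eps\ge\frac32Tw(0)$.

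We use Maurey's inequality~\cite{Ma79}: if a function of a permutation of $N$ objects changes by at most $L$ under each transposition, then it exceeds its mean by $t>0$ with probability at most $\exp(-c_0t^2/(NL^2))$, where $c_0>0$ is absolute. By \Cref{prop:mf}(ii), this applies to $G_\cB(x)$ with $L\le C$. Hence
\[
\mathbb P\bigl(G_\cB(x)>\cV_N(x)+2N\eps/3\bigr)\le e^{-cN\eps^2}.
\]
Let $X_0$ be a $c\eps$-net of $X$, with at most $(C/\eps)^d$ points, and draw $r$ independent partitions. They all fail at some common point of $X_0^N$ with probability at most $(C/\eps)^{Nd}e^{-crN\eps^2}$. This is less than one for some $r\le C\eps^{-2}\log(2/\eps)$. By the Lipschitz bounds on $\cV_m$ and $\cV_N$, passing from $X_0^N$ to $X^N$ costs at most $N\eps/3$ if the mesh constant is small enough. Changing signs gives (iii).\hfill$\blacksquare$

\begin{remark}
For repulsive $w$, the function $\cV$ is convex. So \Cref{thm:rate}, applied to $F_N=\cV_N$, shows that $v_N$ is within $N\eps$ of an \emph{infimum} of a bounded number of $1$-separable functions. For small $\eps$, the same function thus has a bounded min-plus rank and an exponential max-plus rank.
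\end{remark}

\section{APPLICATION TO THE PLANAR COULOMB SYSTEM}\label{sec-coulomb}

\subsection{Problem setup}

We now take $d=2$, $V(y)=\frac12k_{\rm trap}|y|^2$, $\Phi(y)=\frac12k_T|y|^2$, and
\[
w_a(y):=\kappa\,(|y|^2+a^2)^{-1/2},
\]
with $k_{\rm trap},k_T\ge0$ and $\kappa>0$. For a fixed $a_0>0$, let
\[
\tilde v_N(x):=-\min_{\gamma_i(0)=x_i}\Bigl(\sum_iA(\gamma_i)+\sum_{i<j}\int_0^Tw_{a_0}(\gamma_i-\gamma_j)\,dt\Bigr).
\]
Up to a normalization of the mass, this is the continuous-time model of~\cite[Section~V]{AGLQ}. There is no factor $1/N$ in the interaction. The trap and the repulsion balance at distances of order $N^{1/3}$, where the action is of order $N^{5/3}$. We therefore compute the rank on the domain $(N^{1/3}X)^N$.

\begin{theorem}\label{thm:coulomb}
The functions $F_N(x):=N^{-2/3}\tilde v_N(N^{1/3}x)$ satisfy \Cref{ass:U}, with a concave function $U$. Hence, for every $m$ and every $\eps>0$, along the multiples of $m$,
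\[
\lim_{N\to\infty}\frac1N\log\rk^m_{\eps N^{5/3}}(\tilde v_N)=R_m(\eps).
\]
There is $c>0$ such that $R_1(\eps)\ge\log(c/\eps)$ for all $\eps>0$. For every $\eps>0$ and every large enough $m$, the rank above is bounded as $N\to\infty$.
\end{theorem}

By \Cref{thm:rate}, it suffices to prove the first assertion and the bound on $R_1$. We denote by $\cV_N^a$ and $\cV^a$ the value functions of \Cref{sec-pre} for $w=w_a$. The constants below do not depend on $a$.

\subsection{The limit of the rescaled value function}

Put $a_N=a_0N^{-1/3}$. Rescaling the paths shows that $-F_N$ is the value of the problem defining $\cV_N^{a_N}$, with the constant term $Tw_{a_N}(0)/2$ removed. We claim that, for $a\ge a_N$,
\begin{equation}\label{eq:sandwich}
\cV_N^a-\frac{T\kappa}{2a}\le-F_N\le\cV_N^a+Ne(a),
\end{equation}
where $e(a)$ does not depend on $N$ and tends to zero with $a$. The first inequality follows from $w_{a_N}\ge w_a$.

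For the second, let $(\gamma_i)$ be optimal for $\cV_N^a(x)$. Fix $b>0$, and use the random paths $\gamma_i(t)+bt^{2/3}Z_i$, where the $Z_i$ are independent standard Gaussian vectors. As $A$ is a quadratic form and $t^{2/3}$ belongs to $H^1$, the expected action of each path increases by at most $Cb^2$. The expected pair potential is $w_{a_N}*\theta_t$, where $\theta_t$ is the centered Gaussian density with covariance $2b^2t^{4/3}\,\mathrm{Id}$. We have
\[
w_{a_N}*\theta_t\le w_a*\theta_t+(w_0-w_a)*\theta_t .
\]
The function $w_a*\theta_t$ is nonnegative, and $w_a-w_a*\theta_t$ is positive definite. Hence
\[
\sum_{i\ne j}(w_a*\theta_t)(\gamma_i-\gamma_j)\le\sum_{i,j}w_a(\gamma_i-\gamma_j).
\]
Moreover, $\|w_0-w_a\|_{L^1(\R^2)}=2\pi\kappa a$ and $w_0*\theta_t\le C/(bt^{2/3})$. This gives~\eqref{eq:sandwich}, with
\[
e(a)=C\inf_{b>0}\Bigl(b^2+\int_0^T\min\Bigl(\frac a{b^2t^{4/3}},\frac1{bt^{2/3}}\Bigr)dt\Bigr).
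\]
By dominated convergence, $e(a)\to0$ as $a\to0$.

From~\eqref{eq:sandwich} and \Cref{prop:mf}(iii), we deduce that
\[
\limsup_{N\to\infty}\ \sup_{x\in X^N}\bigl|F_N(x)/N+\cV^a(\mu_x)\bigr|\le e(a).
\]
Every element of $\cP(X)$ is a limit of empirical measures with $N\to\infty$, so $\|\cV^a-\cV^{a'}\|_\infty\le e(a)+e(a')$. Therefore $\cV^a$ converges uniformly, as $a\to0$, to a continuous convex function $\cV^0$. \Cref{ass:U} holds with $U=-\cV^0$.

\subsection{Lower bound on the rate}

Let $\nu^\pm\in\cP(X)$ have midpoint $\mu$, and let $h\in\R^2$ be the difference of their barycenters. We first show that
\begin{equation}\label{eq:strong}
\cV^0(\nu^+)+\cV^0(\nu^-)-2\cV^0(\mu)\ge c|h|^2 .
\end{equation}
Let $P^\pm$ be optimal for $\cV^a(\nu^\pm)$. Their fields $\psi_t=w_a*P_t^\pm$ are nonnegative, and $\E\,\psi_t(y+t^{2/3}Z)\le Ct^{-2/3}$ for a standard Gaussian vector $Z$. By \Cref{prop:mf}(i), comparison with the paths $y+t^{2/3}Z$ bounds the action of almost every path. So these paths stay in a disc which does not depend on $a$. Let $\varphi:\R^2\to\R^2$ be smooth, compactly supported, and equal to the identity on this disc.

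Adding the same path to all the paths does not change the interaction, and $A$ is a quadratic form. So the mean path of $P^\pm$ minimizes $A$, given its initial point. This one-body problem is linear-quadratic and isotropic. Hence $\chi_t:=P_t^+-P_t^-$ satisfies
\[
\int\varphi\,d\chi_t=\beta(t)h,
\]
for a fixed continuous scalar function $\beta$ with $\beta(0)=1$.

The Fourier transform of $w_a$ is $2\pi\kappa e^{-a|\xi|}/|\xi|$. Write $\int\varphi\,d\chi_t$ in Fourier variables. Use the Cauchy--Schwarz inequality for $|\xi|\le1/a$, and the rapid decay of $\hat\varphi$ elsewhere. This yields
\[
|\beta(t)h|\le C\Bigl(\iint w_a(y-y')\,d\chi_t\,d\chi_t\Bigr)^{1/2}+Ca .
\]
Squaring and integrating in time, we get $|h|^2\le C\cE(P^+-P^-)+Ca^2$. Now~\eqref{eq:strong} follows from~\eqref{eq:mid}, by letting $a\to0$.

Let $\mu$ be uniform on a disc in $X$, and let $\pi=(\alpha_z,\rho_z)_z$ be admissible in~\eqref{eq:R} for $m=1$. Let $y^z$ be the vector of the coordinatewise medians of $\rho_z$. For $\ell\in\{1,2\}$, write $\rho_z=(\rho_z^++\rho_z^-)/2$, where the probability measure $\rho_z^\pm$ is carried by $\{\pm(y_\ell-y^z_\ell)\ge0\}$. The measures $\nu^\pm=\sum_z\alpha_z\rho_z^\pm$ have midpoint $\mu$, and
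\[
h_\ell=2\sum_z\alpha_z\int|y_\ell-y_\ell^z|\,d\rho_z(y).
\]
By admissibility, $U(\mu)-\eps\le\check U(\pi)\le\frac12(U(\nu^+)+U(\nu^-))$. So~\eqref{eq:strong} gives $h_\ell\le C\sqrt\eps$, and therefore
\[
\sum_z\alpha_z\int|y-y^z|\,d\rho_z(y)\le C\sqrt\eps .
\]
Finally, apply the Gibbs inequality $H(\rho_z\,|\,\mu)\ge\int f\,d\rho_z-\log\int e^fd\mu$ with $f(y)=-|y-y^z|/\sqrt\eps$. Since $\int e^fd\mu\le C\eps$, summing over $z$ gives $I(\pi)\ge\log(c/\eps)$. This completes the proof of \Cref{thm:coulomb}.\hfill$\blacksquare$

\begin{remark}
Our lower bounds concern approximations which are accurate on a whole product domain. They do not contradict the results of~\cite{AGLQ} on accuracy along a single trajectory. They do show that, for repulsive systems, the low-rank functions produced in this way cannot be uniformly accurate for large $N$. We have not treated overlapping blocks or general linear projections, and for the Coulomb system we do not claim that the bound $\log(c/\eps)$ is sharp.
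\end{remark}

\end{document}
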